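\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,mathrsfs,cite}
\setlist[enumerate]{label={\rm(\alph*)},noitemsep,topsep=2pt}
\def\R{{\bf R}}
\def\X{{\bf X}}
\def\Y{{\bf Y}}
\def\Z{{\bf Z}}
\def\B{\mathbb{B}}
\def\C{{\cal C}}
\def\O{{\cal O}}
\def\E{{\cal E}}
\def\L{\mathscr{L}}
\def\mm{\mathfrak{m}}
\def\ox{\bar x}
\def\oy{\bar y}
\def\ou{\bar u}
\def\la{\langle}
\def\ra{\rangle}
\def\sub{\partial}
\def\d{{\rm d}}
\def\sm{\tfrac12}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\para}{par}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\prox}{prox}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
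\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\Large\bf Intrinsic Characterizations of Cone Reducible Sets\\[.5ex] and Fully Decomposable Convex Functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
The second-order theory of nonpolyhedral optimization commonly assumes that a convex set is cone reducible, or that a convex function is decomposable with a nondegenerate inner mapping. We characterize these properties. For $\C^\infty$ and analytic representations, they hold exactly when a linear equation of Euler type is solvable on the graph of the subdifferential. For $\C^m$ representations, $m\ge2$, this test loses one derivative, and a self-similarity condition is exact. For semialgebraic sets with interior, $\C^\infty$-cone reducibility is equivalent to analytic reducibility and to one ideal membership. We use this to prove that all Renegar derivative cones of the nonnegative orthant and of the semidefinite cone are cone reducible. An asymptotic Euler identity is shown to characterize a two-sided form of the semi-stability of second subderivatives. Together with the second-order sufficient condition and calmness of the multiplier mapping, it yields local Q-linear convergence of an inexact augmented Lagrangian method.\\[1ex]
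{\bf Keywords.} cone reducible sets, decomposable functions, Euler identity, semi-stability, derivative cones, augmented Lagrangian.\\[1ex]
{\bf Mathematics Subject Classification (2020)} 49J52, 49J53, 90C31, 14P10, 65K05}

\section{Introduction}

Cone reducible sets \cite[Definition~3.135]{bs} and Shapiro's decomposable functions \cite{sh} were introduced to carry the second-order theory of nonlinear programming over to nonpolyhedral problems. Under a nondegeneracy condition, both notions say that the object in question becomes positively homogeneous after a smooth change of variables. They are now standard hypotheses for the composite problem
\begin{equation}\label{comp}
\mbox{minimize}\;\;\psi(x):=\varphi(x)+g(\Phi(x)),\quad x\in\X,
\end{equation}
where $\X$ and $\Y$ are Euclidean spaces, $\varphi:\X\to\R$ and $\Phi:\X\to\Y$ are $\C^2$, and $g$ is proper, lsc, and convex. They underlie characterizations of isolated calmness \cite{dsz}, results on smoothness of proximal mappings \cite{hs2,om}, and convergence rates of multiplier methods \cite{ks}.

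Our starting point is the work of Hang and Sarabi \cite{hs}. They extended to \eqref{comp} the analysis by Fern\'andez and Solodov \cite{fs} of the augmented Lagrangian method (ALM) with nonunique multipliers. Their main new tool is the semi-stability of second subderivatives, and they ask which functions have this property. They verify their hypotheses separately for convex piecewise linear-quadratic (CPLQ) functions and for nondegenerate $\C^2$-decomposable functions. They also observe that the familiar decomposable functions happen to be nondegenerate \cite[Remark~3.7]{hs}.

This raises a question that concerns all the results just cited: {\em which convex functions and sets admit such a representation?} The definition involves an unknown space, an unknown outer function, and an unknown inner mapping. It is usually verified by constructing all three, and we know of no earlier general criterion that is both necessary and sufficient.

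A sublinear function $\sigma$ satisfies Euler's identity $\la y,u\ra=\sigma(u)$ for $y\in\sub\sigma(u)$. We show that the question is governed by its perturbed form
\begin{equation}\label{euler}
\la y,E(u)\ra=g(u)-g(\ou)+\beta(u)\quad\mbox{for all $u$ near $\ou$ and all $y\in\sub g(u)$},
\end{equation}
where $E(u)=u-\ou+O(\|u-\ou\|^2)$ and $\beta(u)=O(\|u-\ou\|^2)$. This equation is linear in $(E,\beta)$. Its solutions can therefore be averaged, projected, and found by commutative algebra. Our results are the following.
\begin{enumerate}[label={\rm(\arabic*)}]
\item A nondegenerate $\C^\infty$ (analytic) decomposition exists if and only if \eqref{euler} has a $\C^\infty$ (analytic) solution. For finite $m\ge2$, a $\C^m$ solution is sufficient for a nondegenerate $\C^m$ decomposition and necessary for a $\C^{m+1}$ one. This loss of a derivative is real, and a discrete version of \eqref{euler} is exact for every $m\ge2$ (Theorem~\ref{main}).
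\item A closed convex semialgebraic set with interior is $\C^\infty$-cone reducible at a boundary point if and only if it is analytically so, and if and only if the local equation of its boundary passes one ideal membership test (Theorem~\ref{alg}).
\item Nondegenerate $\C^\infty$-decomposability passes in both directions between a convex symmetric function and its spectral function (Theorem~\ref{spec}). All derivative cones of the orthant and of the semidefinite cone are $\C^\infty$-cone reducible (Theorem~\ref{ren}).
\item An asymptotic version of \eqref{euler} is equivalent to a two-sided form of semi-stability (Theorem~\ref{asym}). It holds for both classes treated in \cite{hs}. It gives local Q-linear convergence of the ALM under the second-order sufficient condition and calmness of the multiplier mapping (Theorem~\ref{lcon}).
\end{enumerate}

The first two results draw on classical ideas from other fields. Linearization of contractions goes back to Koenigs, Poincar\'e, and Sternberg \cite{st}. Euler-like vector fields are used to prove normal form theorems in \cite{blm}. The algebraic test is in the spirit of Saito's characterization of quasi-homogeneous isolated singularities \cite{sa}, although the singularities here need not be isolated.

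Section~\ref{pre} fixes notation and gives a normal form. Section~\ref{eul} contains the main characterization, and Section~\ref{sem} its algebraic form. Section~\ref{sst} treats the asymptotic identity, which Section~\ref{local} applies to the ALM. Two auxiliary lemmas are proved in Section~\ref{appe}.

\section{Preliminaries}\label{pre}
\subsection{Notation}
We follow \cite{rw}. Throughout, $g:\Y\to(-\infty,\infty]$ is proper, lsc, and convex, $g^*$ is its conjugate, and $\ou\in\dom g$. For a closed convex set $C$, we write $N_C$ for the normal cone mapping, $P_C$ for the projection, and $\para C$ for the subspace parallel to the affine hull. The order of smoothness $m$ ranges over $\{2,3,\ldots,\infty,\omega\}$, where $\C^\omega$ means real analytic. We put $m+1=m$ for $m=\infty,\omega$.

For $y\in\sub g(\ou)$, the critical cone is $K_g(\ou,y)=N_{\sub g(\ou)}(y)$, and
$$
\Delta_t^2g(\ou,y)(w)=\frac{g(\ou+tw)-g(\ou)-t\la y,w\ra}{\sm t^2}\ge0 .
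$$
The second subderivative and its semi-strict version from \cite[Definition~4.1]{hs} are
$$
\d^2g(\ou,\oy)(w)=\liminf_{t\searrow0,\ w'\to w}\Delta_t^2g(\ou,\oy)(w'),\qquad
\widehat\d^2g(\ou,\oy)(w)=\liminf_{\substack{t\searrow0,\ w'\to w\\ y\to\oy,\ y\in\sub g(\ou)}}\Delta_t^2g(\ou,y)(w').
$$
Both are infinite outside $K_g(\ou,\oy)$; see \cite[Proposition~4.2]{hs}. The second subderivative is {\em semi-stable} when they coincide.

\subsection{Fully Decomposable Functions}
In the terminology of \cite{om}, $g$ is {\em fully $\C^m$-decomposable} at $\ou$ if
\begin{equation}\label{decom}
g(u)=g(\ou)+\vartheta(\Xi(u))\quad\mbox{for $u$ near $\ou$},
\end{equation}
where $\vartheta$ is proper, lsc, and sublinear on a Euclidean space $\Z$, the mapping $\Xi$ is $\C^m$ with $\Xi(\ou)=0$, and the nondegeneracy condition
\begin{equation}\label{ndc}
\para\sub\vartheta(0)\cap\ker\nabla\Xi(\ou)^*=\{0\}
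\end{equation}
holds. A closed convex set is {\em $\C^m$-cone reducible} at $\ou$ if it coincides near $\ou$ with the preimage of a closed convex cone under a $\C^m$ mapping $\Xi$ with $\Xi(\ou)=0$ and $\nabla\Xi(\ou)$ surjective.

\begin{Remark}
Without a qualification such as \eqref{ndc}, the representation \eqref{decom} holds whenever $\sub g(\ou)\ne\emptyset$. To see this, translate and subtract an affine function so that $\ou=0$ and $g\ge g(0)=0$. Let $\Xi(u)=(u,\|u\|^2,\|u\|^2u,\|u\|^4)$, and let $\vartheta$ be the support function of $\{\mu\,|\,\la\mu,\Xi\ra\le g\}$. Suppose $0<\alpha<g(u_0)$. For large $N$, lower semicontinuity shows that the polynomial $\|u\|^2(\alpha\|u_0\|^{-2}-N\|u-u_0\|^2)$ lies below $g$. It equals $\alpha$ at $u_0$. Hence $g=\vartheta\circ\Xi$.
\end{Remark}

\begin{Proposition}\label{nf}
The function $g$ is fully $\C^m$-decomposable at $\ou$ if and only if
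\begin{equation}\label{normal}
g(\ou+v)=g(\ou)+\sigma(H(v))+q(v)\quad\mbox{for $v$ near $0$},
\end{equation}
where $\sigma$ is proper, lsc, and sublinear on $\Y$, and $H,q$ are $\C^m$ with $H(0)=0$, $\nabla H(0)=I$, $q(0)=0$, and $\nabla q(0)=0$. A closed convex set $C$ is $\C^m$-cone reducible at $\ou$ if and only if its indicator $\delta_C$ is fully $\C^m$-decomposable there.
\end{Proposition}
\begin{proof}
Put $A=\nabla\Xi(\ou)$ and $L=(\para\sub\vartheta(0))^\perp$, and pick $\mu\in\sub\vartheta(0)$. Since $\vartheta$ is the support function of $\sub\vartheta(0)$, we have $\vartheta(z+l)=\vartheta(z)+\la\mu,l\ra$ for $l\in L$. By \eqref{ndc}, there are linear mappings $S:\Z\to\Y$ and $T:\Z\to L$ with $AS+T=I$. Set $R(v)=\Xi(\ou+v)-Av$. Then \eqref{normal} holds with $\sigma=\vartheta\circ A$, $H(v)=v+SR(v)$, and $q(v)=\la\mu,TR(v)\ra$. For the converse, take $\Xi(\ou+v)=(H(v),q(v))$ and $\vartheta(z,\alpha)=\sigma(z)+\alpha$.

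A cone reduction of $C$ is clearly a full decomposition of $\delta_C$. If \eqref{normal} holds for $\delta_C$, the local diffeomorphism $H$ maps $C-\ou$ onto the convex cone $\dom\sigma$ near $0$. This cone is closed near $0$ and hence closed.
\end{proof}

\section{The Euler Identity and Decomposability}\label{eul}

\begin{Definition}
A {\em $\C^m$ Euler pair} for $g$ at $\ou$ consists of $\C^m$ mappings $E$ and $\beta$, defined near $\ou$ with values in $\Y$ and $\R$, that satisfy \eqref{euler} and
$$
E(\ou)=0,\quad\nabla E(\ou)=I,\quad\beta(\ou)=0,\quad\nabla\beta(\ou)=0 .
$$
\end{Definition}
For $g=\delta_C$, the choice $y=0$ shows that $\beta$ vanishes on $C$. So \eqref{euler} becomes
\begin{equation}\label{tang}
\la y,E(u)\ra=0\quad\mbox{for all $u\in C$ near $\ou$ and all $y\in N_C(u)$}.
\end{equation}

\begin{Theorem}\label{main}
Let $g$ be proper, lsc, and convex, $\ou\in\dom g$, and $m\in\{2,3,\ldots,\infty,\omega\}$. Consider the following properties.
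\begin{enumerate}
\item The function $g$ is fully $\C^m$-decomposable at $\ou$.
\item There are $\C^m$ mappings $F$ and $\gamma$ with $F(\ou)=\ou$, $\nabla F(\ou)=\sm I$, $\gamma(\ou)=0$, and $\nabla\gamma(\ou)=0$ such that
$$
g(F(u))-g(\ou)=\sm\big(g(u)-g(\ou)\big)+\gamma(u)\quad\mbox{for all $u$ near $\ou$}.
$$
\item The function $g$ has a $\C^m$ Euler pair at $\ou$.
\item The function $g$ is fully $\C^{m+1}$-decomposable at $\ou$.
\end{enumerate}
Then {\rm(d)}$\Rightarrow${\rm(c)}$\Rightarrow${\rm(b)}$\Leftrightarrow${\rm(a)}. In particular, all four are equivalent for $m=\infty$ and $m=\omega$.
\end{Theorem}
\begin{proof}
We may assume that $\ou=0$ and $g(0)=0$.

(d)$\Rightarrow$(c). Take $\sigma,H,q$ from \eqref{normal}. Every $y\in\sub g(u)$ has the form $\nabla H(u)^*\mu+\nabla q(u)$ with $\mu\in\sub\sigma(H(u))$, and $\la\mu,H(u)\ra=\sigma(H(u))$. Hence
$$
E(u)=\nabla H(u)^{-1}H(u),\qquad\beta(u)=\la\nabla q(u),E(u)\ra-q(u)
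$$
is a $\C^m$ Euler pair.

(c)$\Rightarrow$(b). Let $U$ be a small open ball about $0$ on which \eqref{euler} holds, $E$ and $\beta$ are Lipschitz, and $\la E(u),u\ra\ge0$. On $U\times\R$ define
$$
W(u,\alpha)=-\big(E(u),\,\alpha+\beta(u)\big).
$$
We claim that at each point $(u,\alpha)\in\epi g$ with $u\in U$, the vector $W(u,\alpha)$ is orthogonal to every normal to $\epi g$. A nonhorizontal normal is a multiple of $(y,-1)$, where $y\in\sub g(u)$ and $\alpha=g(u)$. For it the claim is \eqref{euler}. A horizontal normal is $(v,0)$ with $v\in N_{\dom g}(u)$. By \cite[Definition~8.3 and Proposition~8.12]{rw}, $v=\lim\tau_ky^k$ with $\tau_k\searrow0$, $y^k\in\sub g(u^k)$, $u^k\to u$, and $g(u^k)\to g(u)$. Thus
$$
\la v,E(u)\ra=\lim\tau_k\big(g(u^k)+\beta(u^k)\big)=0,
$$
and the claim follows.

Let $z(t)$ be a trajectory of $W$, let $p(t)=P_{\epi g}(z(t))$, and put $\chi(t)=\|z(t)-p(t)\|^2$. Near a time at which $\chi$ vanishes, $p(t)$ lies in $U\times\R$, so
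$$
|\chi'|=2|\la z-p,W(z)-W(p)\ra|\le{\rm const}\cdot\chi .
$$
By Gronwall's inequality, the zero set of $\chi$ is open as well as closed. A trajectory therefore either lies in $\epi g$ or avoids it.

The flow $\phi_t$ of $-E$ maps $U$ into itself for $t\ge0$. At time $\ln2$, the flow of $W$ sends $(u,\alpha)$ to $(F(u),\sm\alpha+\gamma(u))$, where
$$
F=\phi_{\ln2},\qquad\gamma(u)=-\frac12\int_0^{\ln2}e^t\beta(\phi_t(u))\,dt .
$$
These mappings are $\C^m$ and have the values and derivatives at $0$ required in (b). We have shown that $g(u)\le\alpha$ if and only if $g(F(u))\le\sm\alpha+\gamma(u)$. This is (b).

(a)$\Rightarrow$(b). Take $F=H^{-1}(\sm H)$ and $\gamma=q\circ F-\sm q$.

(b)$\Rightarrow$(a). Write $F^j$ for the $j$th iterate of $F$. By Lemma~\ref{series}, the mappings
$$
H=\lim_{j\to\infty}2^jF^j=I+\sum_{j\ge0}2^j(2F-I)\circ F^j,\qquad q=-\sum_{j\ge0}2^{j+1}\gamma\circ F^j
$$
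are $\C^m$ near $0$, and they are normalized as in Proposition~\ref{nf}. They satisfy $H\circ F=\sm H$ and $q\circ F=\sm q+\gamma$. So $\sigma=(g-q)\circ H^{-1}$ satisfies
\begin{equation}\label{half}
\sigma(z/2)=\sigma(z)/2
\end{equation}
on an open ball about $0$. Use \eqref{half} to extend $\sigma$ to a proper lsc function on $\Y$.

It remains to prove that $\sigma$ is sublinear. Take $z_0,z_1\in\dom\sigma$ and $\tau\in(0,1)$. For large $j$ put
$$
u_i^j=H^{-1}(2^{-j}z_i),\qquad u^j=(1-\tau)u^j_0+\tau u^j_1,\qquad z^j=2^jH(u^j).
$$
Then $z^j\to(1-\tau)z_0+\tau z_1$. Since $g$ is convex and $q=O(4^{-j})$ at $u_0^j,u_1^j,u^j$,
$$
\sigma(z^j)=2^j(g-q)(u^j)\le(1-\tau)\sigma(z_0)+\tau\sigma(z_1)+O(2^{-j}).
$$
Lower semicontinuity now shows that $\sigma$ is convex. As $\sigma(0)=0$, the quotient $\sigma(tz)/t$ is nondecreasing in $t>0$. By \eqref{half}, it is constant. Thus $\sigma$ is sublinear and \eqref{normal} holds.
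\end{proof}

\begin{Remark}
For finite $m$, (a) does not imply (c). Let $g$ be a convex $\C^m$ function on $\R$ that is $\C^{m+1}$ on no interval. It satisfies (a) trivially. A $\C^m$ Euler pair would make $g'=(g-g(\ou)+\beta)/E$ a $\C^m$ function on a punctured neighborhood of $\ou$, which is impossible.
\end{Remark}

\begin{Example}
Let $\bar A$ be positive semidefinite, with pseudoinverse $\bar A^\dagger$, and put $P=\bar A\bar A^\dagger$. The field
$$
E(A)=A-PA-AP+A\bar A^\dagger A
$$
satisfies $E(\bar A)=0$ and $\nabla E(\bar A)=I$. A normal $Y$ to the semidefinite cone at $A$ satisfies $AY=YA=0$, so \eqref{tang} holds. This recovers the known reducibility of that cone.
\end{Example}

Restricting a representation \eqref{decom} to a subspace can destroy \eqref{ndc}. An Euler pair, in contrast, can be projected.

\begin{Corollary}\label{restr}
Let $L$ be a subspace with $g\circ P_L\le g$. If $g$ is fully $\C^{m+1}$-decomposable at $\ou\in L$, then $g|_L$ is fully $\C^m$-decomposable at $\ou$.
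\end{Corollary}
\begin{proof}
Since $g\circ P_L\le g$, every subgradient $y\in L$ of $g|_L$ is a subgradient of $g$ at the same point. So an Euler pair $(E,\beta)$ for $g$ gives the Euler pair $(P_LE,\beta)|_L$ for $g|_L$.
\end{proof}

By Jensen's inequality, the hypothesis on $L$ holds for the fixed subspace of any compact group of linear isometries that preserves $g$. We next consider the space ${\bf S}^n$ of symmetric matrices, where $\lambda(A)$ lists the eigenvalues of $A$ in nonincreasing order.

\begin{Theorem}\label{spec}
Let $\theta$ be a proper, lsc, convex, and permutation invariant function on $\R^n$, and let $\bar\lambda=\lambda(\bar A)\in\dom\theta$. Then $g=\theta\circ\lambda$ is fully $\C^\infty$-decomposable at $\bar A$ if and only if $\theta$ is fully $\C^\infty$-decomposable at $\bar\lambda$.
\end{Theorem}
\begin{proof}
By \cite{le}, $g$ is proper, lsc, and convex, and for $Y\in\sub g(A)$ there are an orthogonal $U$ and $y\in\sub\theta(\lambda(A))$ with
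\begin{equation}\label{lewis}
A=U\Diag(\lambda(A))U^\top,\qquad Y=U\Diag(y)U^\top .
\end{equation}
We may assume that $\bar A=\Diag\bar\lambda$. The diagonal matrices form the fixed subspace of the conjugations by diagonal sign matrices. Hence necessity follows from Corollary~\ref{restr}.

Conversely, let $(E,\beta)$ be a $\C^\infty$ Euler pair for $\theta$, extended to $\R^n$ by a cutoff. Split the indices into blocks $b$ according to the distinct values $\bar\lambda_b$ of $\bar\lambda$, and let $G$ be the group of permutations that preserve each block. For $\pi\in G$, the pair $(\pi^{-1}E\circ\pi,\beta\circ\pi)$ is also an Euler pair. After averaging, $E$ is $G$-equivariant and $\beta$ is $G$-invariant.

Schwarz's theorem \cite{sc} says that a smooth invariant of a compact linear group is a smooth function of any finite set of generators of the polynomial invariants. For the action of $G$ on pairs $(\eta,z)\in\R^n\times\R^n$, finitely many sums $\sum_{i\in b}\eta_i^jz_i^l$ are such generators. Apply the theorem to $\la E(\eta),z\ra$ and differentiate in $z$ at $0$. This gives finite sums
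$$
E_i(\eta)=\sum_ja_{bj}(\eta)\eta_i^j,\quad i\in b,
$$
where the $a_{bj}$, like $\beta$, are smooth functions of the power sums $\sum_{i\in b'}\eta_i^l$ of the blocks.

The spectral projection $\Pi_b(A)$ of the block $b$ is analytic near $\bar A$, and $\sum_{i\in b}\lambda_i(A)^l={\rm tr}(A^l\Pi_b(A))$. Consequently $\beta\circ\lambda$ and
$$
\widetilde E(A)=\sum_{b,j}a_{bj}(\lambda(A))A^j\Pi_b(A)=U\Diag\big(E(\lambda(A))\big)U^\top
$$
are smooth near $\bar A$. By \eqref{lewis}, they satisfy \eqref{euler} for $g$.

We still have to correct the derivative. We have $\widetilde E(A)=A-R(A)+O(\|A-\bar A\|^2)$, where $R(A)=\sum_b\bar\lambda_b\Pi_b(A)$ lies in the orthogonal orbit of $\bar A=R(\bar A)$. So $\nabla R(\bar A)V=[\Omega(V),\bar A]$ for a linear mapping $\Omega$ into the skew-symmetric matrices, where $[\cdot,\cdot]$ is the commutator. The field $\widetilde E(A)+[\Omega(A-\bar A),A]$ vanishes at $\bar A$ and has derivative $I$ there. The added term is orthogonal to each $Y\in\sub g(A)$, because $Y$ commutes with $A$. Theorem~\ref{main} completes the proof.
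\end{proof}

Lifting of $\C^2$-cone reducibility to the spectral setting was studied by Cui, Ding, and Zhao \cite{cdz}. Transfer principles for parabolic regularity and twice epi-differentiability appear in \cite{ms,dsw}. Theorem~\ref{spec} is an equivalence for full decomposability, and it asks for no symmetry of the given representation.

\section{Cone Reducibility of Semialgebraic Sets}\label{sem}

Let $\O$ be the ring of real analytic germs at $\ou\in\R^n$, with maximal ideal $\mm$, and let $\widehat\O$ be the ring of formal power series at $\ou$. Both are factorial, and ${\cal I}\widehat\O\cap\O={\cal I}$ for every ideal ${\cal I}$ of $\O$. For $f\in\O$, let $J_f$ be the ideal generated by the partial derivatives of $f$. We consider the condition
\begin{equation}\label{test}
\la\nabla f(u),u-\ou\ra\in(f)+\mm^2J_f .
\end{equation}
It says precisely that $f$ divides $\la\nabla f,E\ra$ for some analytic field $E$ with $E(\ou)=0$ and $\nabla E(\ou)=I$.

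\begin{Theorem}\label{alg}
Let $C\subset\R^n$, $n\ge2$, be a closed convex semialgebraic set with nonempty interior, and let $\ou\in\bd C$. The germs in $\O$ that vanish on $\bd C$ form a principal ideal $(f)$, and the following properties are equivalent.
\begin{enumerate}
\item The set $C$ is $\C^m$-cone reducible at $\ou$ for every finite $m$.
\item The set $C$ is $\C^\omega$-cone reducible at $\ou$.
\item The generator $f$ satisfies \eqref{test}.
\item Some nonzero germ that vanishes on $\bd C$ satisfies \eqref{test}.
\end{enumerate}
\end{Theorem}
\begin{proof}
Let $\ou=0$. Call a formal series {\em flat} on a set $S$ if, for every $k$, its truncation to degree $k$ is $o(\|u\|^k)$ as $u\to0$ in $S$. Lemma~\ref{flat} provides coordinates $u=(u',u_n)$ in which $C$ is locally the epigraph of a finite convex function $\zeta$. It also provides a square-free germ $f$, with $f(0,\cdot)\not\equiv0$, that vanishes on $\bd C$ and divides every series flat on $\bd C$. An analytic germ that vanishes on $\bd C$ is flat there, so $f$ is the required generator.

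We first show that a continuous field $E$ satisfies \eqref{tang} if and only if $\la\nabla f,E\ra=0$ on $\bd C$ near $0$. Since $f$ is square-free, the discriminant of its Weierstrass polynomial is a nonzero germ in $u'$. Outside the null set where it vanishes, $\zeta$ is differentiable and $\nabla f(u',\zeta(u'))$ is a nonzero multiple of the normal $(\nabla\zeta(u'),-1)$. This and continuity give one implication. For the other, $\sub\zeta(u')$ is the convex hull of the limits of gradients taken outside any given null set \cite[Theorem~9.61]{rw}, and $\sub\zeta(u')\times\{-1\}$ generates the normal cone.

(a)$\Rightarrow$(c). For $k\ge2$, let ${\cal A}_k$ be the set of polynomial fields $E$ of degree at most $k$ such that
$$
E(0)=0,\qquad\nabla E(0)=I,\qquad\la\nabla f(u),E(u)\ra=o(\|u\|^k)\ \mbox{ on }\bd C .
$$
This is a finite dimensional affine space. By Theorem~\ref{main}, there is a $\C^k$ Euler pair for $\delta_C$, and the Taylor polynomial of its field belongs to ${\cal A}_k$. So ${\cal A}_k\ne\emptyset$. Truncation maps ${\cal A}_l$ into ${\cal A}_k$ for $l\ge k$. The images form a decreasing sequence of nonempty affine spaces, so they are eventually equal to some ${\cal A}_k^*$. Truncation then maps ${\cal A}_{k+1}^*$ onto ${\cal A}_k^*$. Successive choices yield a formal field $\widehat E$ whose truncations lie in the sets ${\cal A}_k$. The series $\la\nabla f,\widehat E\ra$ is flat on $\bd C$ and hence divisible by $f$. Thus \eqref{test} holds in $\widehat\O$, and therefore in $\O$.

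(d)$\Rightarrow$(b). Let $p$ be the germ in (d), and let $E$ be a corresponding analytic field. Each irreducible factor $f_i$ of $f$ divides $p$. Write $p=f_i^ap_i$, where $a\ge1$ and $f_i$ does not divide $p_i$. Then $f_i^a$ divides
$$
\la\nabla p,E\ra=af_i^{a-1}p_i\la\nabla f_i,E\ra+f_i^a\la\nabla p_i,E\ra,
$$
so $f_i$ divides $\la\nabla f_i,E\ra$. By the product rule, $f$ divides $\la\nabla f,E\ra$. Hence \eqref{tang} holds, and Theorem~\ref{main} gives (b).

The implications (b)$\Rightarrow$(a) and (c)$\Rightarrow$(d) are trivial.
\end{proof}

Property (a) cannot be weakened to $\C^2$-cone reducibility, as the epigraph of $|t|^3$ shows. Thus \eqref{test} is exact for smooth reductions and sufficient for $\C^2$ ones.

We now apply the test. Let $s_d$ be the $d$th elementary symmetric polynomial, and put
$$
\Gamma_d=\{u\in\R^n\,|\,s_1(u)\ge0,\ldots,s_d(u)\ge0\},\quad1\le d\le n .
$$
This is the closed hyperbolicity cone of $s_d$ in the direction $(1,\ldots,1)$. It is convex, has nonempty interior, and $s_d$ vanishes on its boundary. The cones $\Gamma_d$ and $\lambda^{-1}(\Gamma_d)\subset{\bf S}^n$ are Renegar's derivative cones of the orthant and of the semidefinite cone; see \cite{re}.

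\begin{Theorem}\label{ren}
For $1\le d\le n$, the cone $\Gamma_d$ is $\C^\omega$-cone reducible at each of its points, and $\lambda^{-1}(\Gamma_d)$ is $\C^\infty$-cone reducible at each of its points.
\end{Theorem}
\begin{proof}
Interior points and the case $n=1$ are trivial. By Theorems~\ref{spec} and \ref{alg}, it suffices to verify \eqref{test} for $f=s_d$ at a point $\ou$ with $f(\ou)=0$. If $\nabla f(\ou)\ne0$, then $J_f=\O$ and $\la\nabla f(u),u-\ou\ra-f(u)\in\mm^2$, so the test holds.

Suppose that $\nabla f(\ou)=0$. Adding the partial derivatives gives $s_{d-1}(\ou)=0$. Thus $0$ is a multiple root of the $(n-d)$th derivative of $\prod_i(t+\ou_i)$. For a real-rooted polynomial, a multiple root of the derivative is a root of the polynomial itself. By induction, $\ou$ has at least $n-d+2$ zero coordinates.

After a permutation, write $u=(a,z)\in\R^r\times\R^N$ and $\ou=(\bar a,0)$, with all $\bar a_i\ne0$. Put $\nu=d-r$, so that $2\le\nu\le N$. Then
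$$
f=\sum_{l=\nu}^Nc_l(a)s_l(z),\qquad c_l=s_{d-l},\qquad c_\nu(\bar a)=\textstyle\prod_i\bar a_i\ne0,
$$
where $s_0=1$ and symmetric polynomials with an index out of range are zero. Let ${\cal I}$ be the ideal of $\O$ generated by $s_\nu(z),\ldots,s_N(z)$. Since each $s_l(z)$ is homogeneous, $\la\nabla f(u),u-\ou\ra\in{\cal I}$.

Define $D_j=\sum_iz_i^{j+1}\sub/\sub z_i$, and let $s_l$ now stand for $s_l(z)$. Multiply the identity $s_l=z_i\,\sub s_l/\sub z_i+\sub s_{l+1}/\sub z_i$ by $z_i^j$ and sum over $i$. This gives
$$
D_js_l=\Big(\sum_iz_i^j\Big)s_l-D_{j-1}s_{l+1}\quad(j\ge1),\qquad D_0s_l=ls_l .
$$
Hence $D_js_l\equiv(-1)^j(l+j)s_{l+j}$ modulo $\mm{\cal I}$ for $l\ge\nu$, and so
$$
D_jf\equiv(-1)^j\sum_{l\ge\nu}(l+j)c_l(\bar a)s_{l+j}\pmod{\mm{\cal I}} .
$$
Modulo $\mm{\cal I}$, the elements $f,D_1f,\ldots,D_{N-\nu}f$ of ${\cal I}$ are thus obtained from $s_\nu,\ldots,s_N$ by a triangular matrix with nonzero diagonal. By Nakayama's lemma, they generate ${\cal I}$. Since $D_jf\in\mm^2J_f$ for $j\ge1$, we get ${\cal I}\subset(f)+\mm^2J_f$. This proves \eqref{test}.
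\end{proof}

For $d=1,2,n$, these cones are half-spaces, second-order cones, the orthant, and the semidefinite cone. We have not seen the result for $3\le d\le n-1$. It makes the theory of $\C^2$-cone reducible programs, including \cite{dsz,ks,hs}, available for the whole hierarchy.

\section{Semi-Strict Twice Epi-Differentiability}\label{sst}

We now ask what remains when Euler's identity holds only to second order. For $(u,y)\in\gph\sub g$, define the {\em Euler defect}
$$
\E(u,y)=\la y,u-\ou\ra-g(u)+g(\ou).
$$
Fix $\oy\in\sub g(\ou)$. In this section, $h:\Y\to\R$ is continuous and positively homogeneous of degree two. The {\em asymptotic Euler identity} is
\begin{equation}\label{ae}
\E(u,y)=\sm h(u-\ou)+o(\|u-\ou\|^2)\quad\mbox{as $(u,y)\to(\ou,\oy)$ in $\gph\sub g$}.
\end{equation}

\begin{Example}\label{exae}
(a) Let $g$ be fully $\C^2$-decomposable at $\ou$. With $v=u-\ou$ and $y=\nabla H(v)^*\mu+\nabla q(v)$, the normal form \eqref{normal} gives
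$$
\E(u,y)=\la\mu,\nabla H(v)v-H(v)\ra+\la\nabla q(v),v\ra-q(v).
$$
Since $\mu\to\oy$, \eqref{ae} holds with $h(v)=\la\oy,\nabla^2H(0)(v,v)\ra+\nabla^2q(0)(v,v)$.

(b) Let $g$ be CPLQ, and let $T$ be the tangent cone to $\dom g$ at $\ou$. For small $v\in T$, we have $g(\ou+v)=g(\ou)+\sigma(v)+\sm h(v)$, where $\sigma$ and $h$ are continuous on $T$ and positively homogeneous of degrees one and two. Differentiating along rays gives $\E(\ou+v,y)=\sm h(v)$. So \eqref{ae} holds with $h\circ P_T$.

(c) Let $g_1$ be convex and differentiable, with $\nabla g_1(\ou+v)=\nabla g_1(\ou)+G(v)+o(\|v\|)$ for a continuous, positively homogeneous $G$. Its defect is $\sm\la G(v),v\ra+o(\|v\|^2)$. Since defects add, \eqref{ae} passes from $g$ at $\oy$ to $g+g_1$ at $\oy+\nabla g_1(\ou)$.
\end{Example}

Semi-stability bounds the difference quotients from below as the subgradient moves. The next notion adds the matching bound from above.

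\begin{Definition}\label{sted}
The function $g$ is {\em semi-strictly twice epi-differentiable} at $\ou$ for $\oy$, with curvature $h$, if the following conditions hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item We have $\widehat\d^2g(\ou,\oy)\ge h$.
\item Whenever $t_k\searrow0$, $y^k\to\oy$ with $y^k\in\sub g(\ou)$, and $w^k\to w$ with $w^k\in K_g(\ou,y^k)$, there are $v^k\to w$ such that $\limsup_k\Delta^2_{t_k}g(\ou,y^k)(v^k)\le h(w)$.
\end{enumerate}
\end{Definition}

The choice $y^k=\oy$ shows that such a function is twice epi-differentiable at $\ou$ for $\oy$, and that
\begin{equation}\label{d2}
\widehat\d^2g(\ou,\oy)=\d^2g(\ou,\oy)=h+\delta_{K_g(\ou,\oy)} .
\end{equation}
In particular, its second subderivative is semi-stable.

\begin{Theorem}\label{asym}
Let $g$ be proper, lsc, and convex, and let $\oy\in\sub g(\ou)$. Then \eqref{ae} holds if and only if $g$ is semi-strictly twice epi-differentiable at $\ou$ for $\oy$ with curvature $h$. In that case $\sub g$ is calm at $\ou$ for $\oy$: there is $\kappa>0$ such that
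\begin{equation}\label{calmg}
\dist(y,\sub g(\ou))\le\kappa\|u-\ou\|\quad\mbox{for all $(u,y)\in\gph\sub g$ near $(\ou,\oy)$}.
\end{equation}
\end{Theorem}
\begin{proof}
Let $\ou=0$, $g(0)=0$, and $D=\sub g(0)$. Then $g^*\ge0$, its zero set is $D$, and $\E(u,z)=g^*(z)$ on $\gph\sub g$. For $y\in D$, $t>0$, and $v,z\in\Y$, Fenchel's inequality reads
\begin{equation}\label{fen}
\frac{g^*(z)}{t^2}\ge\Big\la\frac{z-y}t,v\Big\ra-\sm\Delta_t^2g(0,y)(v),\quad\mbox{with equality if }z\in\sub g(tv).
\end{equation}

{\bf Claim I.} Condition (ii) implies \eqref{calmg}.

Otherwise there are $(u^k,z^k)\to(0,\oy)$ in $\gph\sub g$ with $d_k:=\dist(z^k,D)>k\|u^k\|$. Put $y^k=P_D(z^k)$ and $w^k=(z^k-y^k)/d_k\in N_D(y^k)$. We may assume that $w^k$ tends to a unit vector $w$. Choose $\tau>0$ with $\tau h(w)<1$, and apply (ii) with $t_k=\tau d_k$. By \eqref{fen}, $g^*(z^k)\ge\tau d_k^2/4$ for large $k$. This contradicts $g^*(z^k)\le\la z^k-y^k,u^k\ra\le d_k^2/k$.

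{\bf Claim II.} Conditions (i) and (ii) imply \eqref{ae}.

Take $(u^k,z^k)\to(0,\oy)$ in $\gph\sub g$ with $t_k:=\|u^k\|>0$. By \eqref{calmg} and \eqref{fen}, $0\le g^*(z^k)\le\kappa t_k^2$. Along a subsequence, $w^k:=u^k/t_k\to w$ and $g^*(z^k)/t_k^2\to\alpha$. We must show that $\alpha=\sm h(w)$.

Fix $\rho>0$, and put $y^k=P_D(z^k+\rho u^k)$ and $\eta^k=(z^k-y^k)/t_k$. Then $y^k\to\oy$ and
$$
w^k+\eta^k/\rho\in N_D(y^k),\qquad\|\eta^k+\rho w^k\|\le\kappa+\rho,\qquad\la\eta^k,w^k\ra\ge0 .
$$
The second relation follows from \eqref{calmg} and the third from monotonicity of $\sub g$. Hence $\|\eta^k\|^2\le\kappa^2+2\kappa\rho$, and $\eta^k\to\eta$ along a further subsequence. The equality in \eqref{fen} and (i) give $\la\eta,w\ra\ge\alpha+\sm h(w)$. Apply (ii) to $c(w^k+\eta^k/\rho)$, where $c>0$. The inequality in \eqref{fen} yields
$$
\alpha\ge c\la\eta,w+\eta/\rho\ra-\sm c^2h(w+\eta/\rho)\ge c\big(\alpha+\sm h(w)\big)-\sm c^2h(w+\eta/\rho).
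$$
Here $\alpha$ and $w$ do not depend on $\rho$, while $\eta/\rho\to0$ as $\rho\to\infty$. In the limit, $(1-c)\big(\alpha-\sm c\,h(w)\big)\ge0$ for all $c>0$. Letting $c\to1$ from both sides proves the claim.

{\bf Claim III.} The identity \eqref{ae} implies \eqref{calmg}.

This is the familiar passage from a \L ojasiewicz inequality to an error bound; cf.\ \cite{bnps}. By \eqref{ae}, there is $c>0$ with $g^*(z)\le c\|u\|^2$ for $(u,z)\in\gph\sub g$ near $(0,\oy)$. Given such a pair, set $z^0=z$, $z^{j+1}=\prox_{g^*}(z^j)$, and $u^{j+1}=z^j-z^{j+1}$. Then $z^{j+1}\in\sub g(u^{j+1})$. By firm nonexpansiveness, $\|z^{j+1}-\oy\|$ and $\|u^{j+1}\|$ are at most $\|z-\oy\|$. So, for $z$ close to $\oy$,
$$
g^*(z^j)\ge g^*(z^{j+1})+\|u^{j+1}\|^2\ge(1+1/c)\,g^*(z^{j+1}).
$$
Thus $g^*(z^j)$ decays geometrically and $\sum_j\|u^{j+1}\|\le{\rm const}\cdot g^*(z)^{1/2}\le{\rm const}\cdot\|u\|$. The limit of $z^j$ lies in $D$, which proves the claim.

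{\bf Claim IV.} The identity \eqref{ae} implies (i) and (ii).

For $y\in D$, $w\in\Y$, and $s,\rho>0$, let
$$
V(s,\rho)=\min_v\big\{\Delta_s^2g(0,y)(v)+\rho\|v-w\|^2\big\}\in[0,\rho\|w\|^2],
$$
and let $v=v(s,\rho)$ be the minimizer. Then $z:=y+\rho s(w-v)\in\sub g(sv)$. Monotonicity gives $\la w-v,v\ra\ge0$, so $\|v\|$ and $\|v-w\|$ are at most $\|w\|$.

The function $s\mapsto\sm s^2V(s,\rho)$ is a Moreau envelope of $g-\la y,\cdot\ra$ evaluated at $sw$. It is therefore $\C^1$, with derivative $\la z-y,w\ra$. The equality in \eqref{fen} gives
\begin{equation}\label{split}
\frac{\la z-y,w\ra}s=\frac{g^*(z)}{s^2}+\sm\Delta_s^2g(0,y)(v)+\rho\|v-w\|^2 .
\end{equation}
It follows that
$$
\frac{\sub}{\sub s}(sV)=\frac{2\la z-y,w\ra}s-V=\frac{2g^*(z)}{s^2}+\rho\|v-w\|^2 .
$$
Integrating and using \eqref{ae}, we obtain the mean value formula
\begin{equation}\label{mean}
V(t,\rho)=\frac1t\int_0^t\Big(h(v(s,\rho))+\rho\|v(s,\rho)-w\|^2\Big)ds+o(1)
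\end{equation}
as $t\searrow0$ and $y\to\oy$ in $D$, uniformly for bounded $w$ and $\rho$. In particular,
$$
\Delta_t^2g(0,y)(w)\ge V(t,\rho)\ge\min_{\|v\|\le\|w\|}\big\{h(v)+\rho\|v-w\|^2\big\}-o(1).
$$
As $\rho\to\infty$, this minimum tends to $h(w)$ uniformly for bounded $w$. This proves (i).

To prove (ii), let $w\in N_D(y)$ range over a bounded set. Fix a positive integer $N$, and consider the $N$ values $\rho=2^{N+1},\ldots,2^{2N}$. Take $t$ and $\|y-\oy\|$ small, depending on $N$, and let $s\le t$. By Claim~III,
$$
\la z-y,w\ra\le\dist(z,D)\|w\|\le\kappa s\|w\|^2 .
$$
So \eqref{split} gives $V(s,\rho)\le2\kappa\|w\|^2$, and hence $\|v(s,\rho)-w\|^2\le2^{-N}\kappa\|w\|^2$. Testing the minimum that defines $V(s,\rho/2)$ with $v(s,\rho)$ gives
$$
\rho\|v(s,\rho)-w\|^2\le2\big(V(s,\rho)-V(s,\rho/2)\big).
$$
Summed over the $N$ values of $\rho$, the right-hand sides are at most $4\kappa\|w\|^2$. For one of these values, the mean of $\rho\|v(s,\rho)-w\|^2$ over $s\in(0,t)$ is therefore at most $4\kappa\|w\|^2/N$. By \eqref{mean} and the continuity of $h$, the point $v=v(t,\rho)$ for this $\rho$ satisfies
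$$
\|v-w\|\le\varepsilon_N,\qquad\Delta_t^2g(0,y)(v)\le V(t,\rho)\le h(w)+\varepsilon_N,
$$
where $\varepsilon_N\to0$ is independent of $t,y,w$. Apply this to $(t_k,y^k,w^k)$ and let $N=N_k$ tend to infinity slowly enough. This proves (ii).
\end{proof}

Hang and Sarabi showed that full decomposability implies semi-stability \cite[Example~4.4]{hs}. For finite functions, we can now prove a converse up to negligible terms.

\begin{Corollary}\label{taylor}
Let $g$ be finite near $\ou$, and let $\sigma$ be the support function of $\sub g(\ou)$. Let $Q:\Y\to\Y$ and $q:\Y\to\R$ be homogeneous quadratic polynomial mappings. The following properties are equivalent.
\begin{enumerate}
\item We have $g(\ou+v)=g(\ou)+\sigma\big(v+\sm Q(v)\big)+\sm q(v)+o(\|v\|^2)$.
\item For every $y\in\sub g(\ou)$, the function $g$ is semi-strictly twice epi-differentiable at $\ou$ for $y$ with curvature $h_y=\la y,Q\ra+q$.
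\end{enumerate}
\end{Corollary}
\begin{proof}
Let $\ou=0$, $g(0)=0$, and $H=I+\sm Q$. Under (a), $\Delta_t^2g(0,y)(v)\ge h_y(v)+o(1)$ uniformly for $y\in\sub g(0)$ and bounded $v$, with equality when $H(tv)\in K_g(0,y)$. This gives (i) in Definition~\ref{sted}, and it gives (ii) with $v^k=H^{-1}(t_kw^k)/t_k$.

Assume (b). Theorem~\ref{asym} and the local boundedness of $\sub g$ imply that
$$
\big\la z,u-\sm Q(u)\big\ra-g(u)=\sm q(u)+o(\|u\|^2)\quad\mbox{uniformly in }z\in\sub g(u).
$$
For a unit vector $w$, put $u(s)=H^{-1}(sw)$ and $\chi(s)=g(u(s))$. Then
$$
su'(s)=\nabla H(u)^{-1}H(u)=u-\sm Q(u)+O(s^3).
$$
The function $\chi$ is Lipschitz, and $\chi'(s)=\la z,u'(s)\ra$ for almost every $s$ and all $z\in\sub g(u(s))$. Hence $(\chi(s)/s)'=\sm q(w)+o(1)$ almost everywhere, uniformly in $w$. Since $\chi(s)/s\to\sigma(w)$ as $s\searrow0$, integration gives (a).
\end{proof}

The remainder in (a) cannot be dropped. The function $\max\{|u_1|,u_2^4\}$ satisfies (a) at the origin with $Q=0$ and $q=0$. It is not fully $\C^2$-decomposable there: \eqref{normal} would put its kinks on one smooth curve, whereas they fill the two curves $u_1=\pm u_2^4$.

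\section{Local Convergence of the ALM}\label{local}

We now show that \eqref{ae} can replace the structural assumptions on $g$ in \cite{hs}. The convergence theorem there also allows an affine constraint on $x$, which can be removed by parametrizing the affine set.

Let $L(x,y)=\varphi(x)+\la y,\Phi(x)\ra$. Fix $\ox$, put $\ou=\Phi(\ox)$, and let $\oy$ belong to the multiplier set
$$
M=\{y\in\sub g(\ou)\,|\,\nabla_xL(\ox,y)=0\}.
$$
The second-order sufficient condition is
\begin{equation}\label{sosc}
\la\nabla^2_{xx}L(\ox,\oy)w,w\ra+\d^2g(\ou,\oy)(\nabla\Phi(\ox)w)>0\quad\mbox{for all }w\ne0 .
\end{equation}
The multiplier mapping is calm if, for some $\ell>0$,
\begin{equation}\label{calmm}
\dist(y,M)\le\ell\big(\|\nabla_xL(\ox,y)\|+\|u-\ou\|\big)\quad\mbox{for $(u,y)\in\gph\sub g$ near $(\ou,\oy)$}.
\end{equation}
The augmented Lagrangian and the residual are
\begin{align*}
\mathscr{L}(x,y,\rho)&=\varphi(x)+\min_u\big\{g(u)+\la y,\Phi(x)-u\ra+\tfrac\rho2\|\Phi(x)-u\|^2\big\},\\
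r(x,y)&=\|\nabla_xL(x,y)\|+\|\Phi(x)-\prox_g(\Phi(x)+y)\| .
\end{align*}

\begin{Algorithm}[{inexact ALM, \cite[Algorithm~5.1]{hs}}]\label{alm}
The data are $(x^0,y^0)$, constants $\hat c,\bar\rho>0$, penalties $\rho_k\ge\bar\rho$, and a tolerance function $\epsilon\ge0$ with $\epsilon(t)=o(t)$. While $r_k:=r(x^k,y^k)>0$, find $x^{k+1}$ such that, with
$$
u^{k+1}=\prox_{g/\rho_k}\big(\Phi(x^{k+1})+y^k/\rho_k\big),\qquad y^{k+1}=y^k+\rho_k\big(\Phi(x^{k+1})-u^{k+1}\big),
$$
we have $\|\nabla_x\mathscr{L}(x^{k+1},y^k,\rho_k)\|\le\epsilon(r_k)$ and $\|x^{k+1}-x^k\|+\|y^{k+1}-y^k\|\le\hat c\,r_k$.
\end{Algorithm}

\begin{Proposition}\label{error}
Under \eqref{ae}, \eqref{sosc}, and \eqref{calmm}, there is $\kappa>0$ such that
\begin{equation}\label{eb}
d(x,y):=\|x-\ox\|+\dist(y,M)\le\kappa\big(\|\nabla_xL(x,y)\|+\|u-\Phi(x)\|\big)
\end{equation}
for all $(x,u,y)$ near $(\ox,\ou,\oy)$ with $y\in\sub g(u)$.
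\end{Proposition}
\begin{proof}
By \eqref{calmm}, it is enough to bound $\|x-\ox\|$. If this bound fails, there are $(x^k,u^k,y^k)\to(\ox,\ou,\oy)$ with $y^k\in\sub g(u^k)$ and $t_k:=\|x^k-\ox\|>0$ for which both residuals in \eqref{eb} are $o(t_k)$. Put $\hat y^k=P_M(y^k)$. By \eqref{calmm}, $\eta^k=(y^k-\hat y^k)/t_k$ is bounded. Along a subsequence,
$$
\eta^k\to\eta,\qquad(x^k-\ox)/t_k\to w\ne0,\qquad v^k:=(u^k-\ou)/t_k\to v:=\nabla\Phi(\ox)w .
$$
Dividing $\nabla_xL(x^k,y^k)-\nabla_xL(\ox,\hat y^k)=o(t_k)$ by $t_k$ gives $\nabla^2_{xx}L(\ox,\oy)w+\nabla\Phi(\ox)^*\eta=0$. Also,
$$
\la\eta^k,v^k\ra=\sm\Delta_{t_k}^2g(\ou,\hat y^k)(v^k)+\E(u^k,y^k)/t_k^2 .
$$
By \eqref{ae}, Theorem~\ref{asym}, and \eqref{d2}, we get $v\in K_g(\ou,\oy)$ and $\la\eta,v\ra\ge h(v)=\d^2g(\ou,\oy)(v)$. Since $\la\eta,v\ra=-\la\nabla^2_{xx}L(\ox,\oy)w,w\ra$, this contradicts \eqref{sosc}.
\end{proof}

\begin{Theorem}\label{lcon}
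Assume that $\oy\in M$ and that \eqref{ae}, \eqref{sosc}, and \eqref{calmm} hold. For every sufficiently large $\hat c$ and every tolerance function, there are $\bar\rho>0$ and a neighborhood of $(\ox,\oy)$ from which Algorithm~{\rm\ref{alm}} is well defined. Every run from this neighborhood either stops at, or converges Q-linearly to, a point $(\ox,\hat y)$ with $\hat y\in M$. The convergence is Q-superlinear if $\rho_k\to\infty$.
\end{Theorem}
\begin{proof}
The function $r$ is locally Lipschitz and vanishes on $\{\ox\}\times M$, so $r=O(d)$ near $(\ox,\oy)$. Applying \eqref{eb} to $u=\prox_g(\Phi(x)+y)$ and its subgradient $y+\Phi(x)-u$ gives $d=O(r)$. Enlarge $\kappa$ so that $r\le\kappa d$ and $d\le\kappa r$.

We first check that a step exists. By \eqref{d2}, the second subderivative is semi-stable. Under semi-stability and \eqref{sosc}, \cite[Theorem~4.7]{hs} provides $c,\rho_0,\delta>0$ with
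$$
\mathscr{L}(x,\tilde y,\rho_0)\ge\psi(\ox)+c\|x-\ox\|^2\quad\mbox{for }x\in\B_\delta(\ox),\ \tilde y\in M\cap\B_\delta(\oy).
$$
Take $y$ near $\oy$ and $\rho\ge2\rho_0$. Let $x^+$ minimize $\mathscr{L}(\cdot,y,\rho)$ on the closed ball $\B_\delta(\ox)$. Let $u^+,y^+$ be the corresponding updates, and put $p=\Phi(x^+)-u^+$. We have $\mathscr{L}(x^+,y,\rho)\le\psi(\ox)$. Comparing this with the growth estimate for $\tilde y=P_M(y)$ gives
$$
c\|x^+-\ox\|^2+\tfrac\rho4\|p\|^2\le\dist(y,M)\|p\| .
$$
Hence $\|y^+-y\|=\rho\|p\|\le4\dist(y,M)$ and $\|x^+-\ox\|^2\le2\dist(y,M)^2/(c\rho_0)$. So $x^+$ is interior to the ball and stationary. Since $d\le\kappa r$, it is an admissible step once $\hat c$ exceeds a constant independent of $\rho$.

Now consider any admissible step from a point near $(\ox,\oy)$, and write $d_k=d(x^k,y^k)$. We have $y^{k+1}\in\sub g(u^{k+1})$ and $\nabla_xL(x^{k+1},y^{k+1})=\nabla_x\mathscr{L}(x^{k+1},y^k,\rho_k)$. Thus \eqref{eb} yields
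$$
d_{k+1}\le\tau_kd_k,\qquad\tau_k=\kappa^2\big(\epsilon(r_k)/r_k+\hat c/\rho_k\big).
$$
Choose $\bar\rho\ge2\rho_0$ and the neighborhood so that $\tau_k\le\min\{1/2,1/(4\hat c\kappa)\}$. The $k$th step has length at most $\hat c\kappa d_k$. By induction, a run that starts close enough travels at most $2\hat c\kappa d_0$ and stays in the neighborhood. It therefore stops at or converges to some $(\ox,\hat y)$ with $\hat y\in M$. The errors $e_k=\|x^k-\ox\|+\|y^k-\hat y\|$ satisfy $d_k\le e_k\le2\hat c\kappa d_k$. So $e_{k+1}\le2\hat c\kappa\tau_ke_k$, which gives both rates.
\end{proof}

The scheme of this section follows \cite{fs,hs}; the new ingredient is the hypothesis \eqref{ae}. By Example~\ref{exae}, Theorem~\ref{lcon} contains the CPLQ and the nondegenerate decomposable cases of \cite[Theorem~5.6]{hs}. It also covers functions in neither class, such as $\max\{|u_1|,u_2^4\}$ at the origin. In view of \eqref{calmg} and \cite[Proposition~3.8]{hs}, the condition \eqref{calmm} holds whenever $M$ meets the relative interior of $\sub g(\ou)$. By Theorem~\ref{ren}, the conclusion therefore applies to nonlinear programs over $\Gamma_d$ and $\lambda^{-1}(\Gamma_d)$ under \eqref{sosc} and strict complementarity, with no constraint qualification.

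\section{Appendix}\label{appe}

The first lemma is the standard estimate behind the linearization of contractions; cf.\ \cite{st}.

\begin{Lemma}\label{series}
Let $F$ and $R$ be $\C^m$ near $0$, with $F(0)=0$, $\nabla F(0)=\sm I$, $R(0)=0$, and $\nabla R(0)=0$. Then $\sum_{j\ge0}2^jR\circ F^j$ is $\C^m$ near $0$ and can be differentiated term by term.
\end{Lemma}
\begin{proof}
Put $c=2/3$, and work on a closed ball about $0$ on which $\|\nabla F\|\le c$. There $F^j$ and $\nabla F^j$ are $O(c^j)$. Let $l\ge2$ be an order of differentiation allowed by $m$, and suppose that the derivatives of $F^j$ of order less than $l$ are $O(c^j)$. By the chain rule,
$$
\nabla^lF^{j+1}=\nabla F(F^j)\nabla^lF^j+O(c^{2j}),
$$
since every omitted term contains at least two lower derivatives of $F^j$ as factors. This recursion gives $\nabla^lF^j=O(c^j)$.

Since $R(F^j)=O(c^{2j})$ and $\nabla R(F^j)=O(c^j)$, the chain rule now shows that $R\circ F^j$ and each of its derivatives are $O(c^{2j})$. As $2c^2<1$, the series and its differentiated series converge uniformly. For $m=\omega$, the estimate $R(F^j)=O(c^{2j})$ holds on a small complex ball, so the sum is holomorphic.
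\end{proof}

The second lemma is a variant of Malgrange's description of the formal ideal of an analytic set \cite[Chapter~VI]{ma}. We give a proof for convex boundaries.

\begin{Lemma}\label{flat}
Let $C$ be as in Theorem~{\rm\ref{alg}}, with $\ou=0$. In suitable orthonormal coordinates $(u',u_n)$, the set $C$ is locally the epigraph of a finite convex function $\zeta$, and there is a square-free $f\in\O$ with $f(0,\cdot)\not\equiv0$ that vanishes on $\bd C$ and divides in $\widehat\O$ every series flat on $\bd C$.
\end{Lemma}
\begin{proof}
Choose a nonzero polynomial $p$ that vanishes on $\bd C$. Let the positive $u_n$-axis pass through an interior point of $C$ at which $p\ne0$. Near $0$, the set $C$ is then the epigraph of a convex, Lipschitz, semialgebraic function $\zeta$.

Let $f_1,\ldots,f_s$ be the distinct irreducible factors of $p$ in $\O$. None of them vanishes identically on the $u_n$-axis. In a small closed ball of $\R^{n-1}$, consider the compact subanalytic sets
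$$
\Omega_i=\{u'\,|\,f_i(u',\zeta(u'))=0\}.
$$
They cover the ball, so the union of their interiors is dense in it. Keep only the indices $i$ for which $0$ lies in the closure of the interior of $\Omega_i$, and let $f$ be the product of the corresponding $f_i$. Then $f$ vanishes on $\bd C$ near $0$.

Fix a retained index $i$. The series that are flat on the graph of $\zeta$ over $\Omega_i$ form an ideal ${\cal F}_i$ of $\widehat\O$, and $f_i\in{\cal F}_i$. We claim that ${\cal F}_i\cap\R[[u']]=\{0\}$. By curve selection and the {\rm L}ojasiewicz inequality for subanalytic sets \cite{bm}, there are an integer $N\ge1$ and nonzero points $a_j\to0$ such that $\Omega_i$ contains the ball of radius $\|a_j\|^N$ about $a_j$. Let $\phi\in{\cal F}_i\cap\R[[u']]$, and let $\phi_k$ be its truncation to degree $k$. Since $\zeta$ is Lipschitz, $\phi_k$ is $o(\|a_j\|^k)$ on these balls. Equivalence of norms on polynomials of degree at most $k$ gives
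$$
\sub^\alpha\phi_k(a_j)=o\big(\|a_j\|^{k-N|\alpha|}\big).
$$
Taking $k\ge N|\alpha|$ and letting $j\to\infty$ shows that every coefficient of $\phi$ vanishes. This proves the claim.

By Artin's approximation theorem \cite{ar}, a formal factorization of $f_i$ into nonunits would yield a convergent one. So $f_i$ is irreducible in $\widehat\O$. By Weierstrass division, the domain $\widehat\O/(f_i)$ is integral over $\R[[u']]$. Each of its nonzero ideals therefore contains a nonzero element of $\R[[u']]$. The claim now forces ${\cal F}_i=(f_i)$. A series flat on $\bd C$ is thus divisible by each retained $f_i$. These are pairwise nonassociate primes of $\widehat\O$, so it is divisible by $f$.
\end{proof}

\end{document}
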